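# Convergence of Stochastic Diffusion Search in Changing Environments: a Sharp Threshold for Large Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Diffusion Search (SDS) has been called fully adaptive because, on a fixed search space, it eventually forgets its initial state. We study how long forgetting takes when the search space changes in an arbitrary way that does not depend on the agents. Let there be $N$ positions and $M$ agents, and let every test fail with probability at least $p>0$. We prove that large populations have a sharp threshold at $p=1/3$.

If $p\ge 1/3$ and $M\ge C_0N^{13}$, where $C_0$ is an absolute constant, SDS forgets within $40N\ln M$ iterations in every environment. If $p<1/3$, there is a $\kappa=\kappa(p)$ and, for every large $N$, a periodic environment in which forgetting takes at least $\exp(M/N^{\kappa})$ iterations for all $M\ge N^{\kappa+1}$.

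There is no such threshold when one position remains the best throughout. In that case $2+p^{-2}N\ln(4M)$ iterations suffice for all $N$, $M$ and $p$. This is optimal up to a constant factor when $p\le 1/3$ and $M$ is large.

## 1. Introduction

Stochastic Diffusion Search was proposed by Bishop [1] for locating a pattern in noisy data. Several of its applications involve data that change during the search. Grech-Cini [2], for instance, uses it to follow lips through successive video frames.

Nasuto and Bishop [3] model SDS as a Markov chain. They show that when the target is imperfect the agents never settle permanently, but their distribution converges to an equilibrium. They argue that this weak convergence makes the algorithm fully adaptive. They also observe convergence times roughly linear in the size of the search space, whatever the noise, and leave the time complexity as a problem.

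Nasuto, Bishop and Lauria [4] study time complexity in a simplified model, and Nasuto and Bishop [5] study the equilibrium allocation of agents. Myatt, Bishop and Nasuto [6] find the lowest quality of match that supports a stable cluster against homogeneous noise. A survey is given in [7]. The analyses in [3–6] all concern a search space that does not change, so they leave the claim of adaptability open.

SDS belongs to a wider family of population algorithms driven by selection and resampling, whose members tend to forget quickly. Panageas, Srivastava and Vishnoi [8] prove that a fixed selection–mutation model with $M$ individuals mixes in $O(\log M)$ generations. Karjalainen, Lee, Singh and Vihola [9] prove an $O(\log M)$ forgetting time for particle filters with time-varying weights, under a strong mixing assumption.

In both cases the infinite population evolves linearly, up to normalisation. SDS does not, because the proportion of agents that explore depends on how successful the population has just been. We will show that this feedback decides whether the search is adaptive.

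Suppose that the false negative probability never falls below $1/3$. Then a population larger than a fixed polynomial in $N$ forgets its past in $O(N\log M)$ iterations, however the environment changes (Proposition 3). The value $1/3$ cannot be lowered. Below it, in any sufficiently large search space, two periodically varying positions make a large population remember its initial state for a time exponential in $M$ (Proposition 4). Thus more reliable tests can destroy the property on which the adaptability of SDS was based.

We will first treat a target that stays in place. There we obtain a bound linear in $N$, for every population size and arbitrary noise (Proposition 1).

The proofs use three established ideas:

- Proposition 1 uses a bounding chain in the sense of Huber [10].
- Proposition 3 uses contraction in Hilbert's projective metric, which goes back to Birkhoff [11] and was applied to filtering by Atar and Zeitouni [12]. Its passage to finite populations is in the spirit of [8].
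- Proposition 4 uses the principle that two attractors of the infinite population cause exponentially slow mixing, as in Panageas and Vishnoi [13].

## 2. Stochastic Diffusion Search

Suppose that a word is to be located on a display whose letters are corrupted and repeatedly rewritten. Each agent is either *inactive*, or *active* at a position where the word might begin. An iteration has two phases.

In the diffusion phase the active agents keep their positions. Each inactive agent polls one agent chosen at random. It copies that agent's position if the polled agent is active, and otherwise draws a fresh position at random.

In the test phase every agent compares one randomly chosen letter of the word with the corresponding letter on the display. The agent is active afterwards if the letters agree, and inactive otherwise.

The active agents at one position form a *cluster*, and the position of the largest cluster is the answer of the search. The display influences the agents only through the probability of passing a test at each position. We call this probability the *score* of the position.

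## 3. Model

Let there be $N\ge2$ positions and $M\ge2$ agents. An *environment* is a sequence of scores $q_t(i)\in[0,1]$, for iterations $t\ge1$ and positions $i$, fixed in advance. It has *failure level* $p\in(0,1)$ if all scores are at most $1-p$. Thus $p$ is a lower bound on the false negative probability, denoted $p^-$ in [3].

In each iteration every agent receives three independent uniform variables:

- an agent to poll, which may be itself;
- a fresh position;
- a number $V\in(0,1]$.

Its test at position $i$ succeeds if $V\le q_t(i)$. For a fixed space with one target and identical disturbances, this gives the transition probabilities of [3].

The state of the search is $x=(x_1,\dots,x_N)$, where $Mx_i$ agents are active at $i$. The inactive fraction is $u=u(x)=1-\sum_i x_i$. An inactive agent moves to $i$ with probability $x_i+u/N$. The expected fractions at $i$ after diffusion, and active at $i$ after the test, are therefore

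$$P(x)_i=(1+u)x_i+\frac{u^2}{N},\qquad \Phi_t(x)_i=q_t(i)P(x)_i. \tag{1}$$

These formulae make sense for every $x\ge0$ with $u(x)\ge0$, and $P(x)$ is a probability vector. We write $\|\cdot\|$ for the $\ell^1$ norm. Differentiating (1) gives

$$\|\Phi_t(x)-\Phi_t(y)\|\le4\|x-y\|. \tag{2}$$

Given the present states of the agents, their next states are independent. By Hoeffding's inequality, the next state $x'$ satisfies

$$\Pr\{|x'_i-\Phi_t(x)_i|>\eta\}\le 2e^{-2M\eta^2}. \tag{3}$$

**Definition 1. Forgetting time.** For a given environment, let $d(t)$ be the largest total variation distance between the laws of the state after $t$ iterations, over all pairs of initial states. The forgetting time is
$$\tau=\min\{t:d(t)\le1/4\}.$$

The distance $d(t)$ is non-increasing, and it is submultiplicative over consecutive time intervals. On a fixed search space it also bounds the distance from equilibrium. Definition 1 is thus a quantitative form of the weak convergence of [3] that remains meaningful when there is no equilibrium.

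All agents fail together with probability at least $p^M$. This observation, which underlies the ergodicity proof in [3], gives in every environment

$$d(t)\le(1-p^M)^t. \tag{4}$$

The question is whether the exponentially long times allowed by (4) actually occur.

## 4. Convergence when the target stays in place

We first suppose that one position is always best. Its score and all the other scores may still vary.

**Proposition 1.** *Suppose that the environment has failure level $p$, and that some position $i^*$ satisfies $q_t(i^*)=\max_i q_t(i)$ for all $t$. Then, for all $N$ and $M$,*
$$d(t)\le M\left(1-\frac{p^2}{N}\right)^{t-1},\qquad\text{and hence}\qquad \tau\le 2+\frac{N\ln(4M)}{p^2}.$$

**Proof.** Add a *phantom* position which has the same score as $i^*$ but is never drawn as a fresh position. Start an auxiliary search with all agents active at the phantom. Drive this search, and the real searches from all initial states, with the same random variables.

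We claim that an agent which is not active at the phantom in the auxiliary search has the same state in every real search as in the auxiliary one. Initially the claim is vacuous. Assume that it holds before an iteration, and consider any agent.

- If the agent tests a real position in the auxiliary search, it kept that position, copied it from an agent active there, or drew it after polling an inactive agent. By the assumption it does the same in every real search, with the same test result.
- If the agent tests the phantom and fails, its variable $V$ exceeds every score. It is then inactive in every search.

This proves the claim. Let $Y_t$ be the size of the phantom cluster. All real searches agree once $Y_t=0$, so $d(t)\le\Pr\{Y_t>0\}$.

In the auxiliary search, let $B_t$ be the size of the cluster at $i^*$ and let $U_t$ be the number of inactive agents. Put $R_t=Y_t/(Y_t+B_t)$, with $R_t=0$ if $Y_t=0$. The value $0$ is absorbing.

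Let $W_t$ count the agents with $V>1-p$ in iteration $t$. The $W_t$ are independent $\mathrm{Bin}(M,p)$ variables, and $U_t\ge W_t$. Condition on the whole sequence $(W_t)$. The polls and fresh positions keep their laws, different iterations remain independent, and the variables $V$ within an iteration remain exchangeable.

Suppose that $R_t>0$. In the next diffusion phase, let $J$ agents copy a member of one of the two clusters, and let $Z$ agents reach $i^*$ by a fresh draw. Given $J$ and $Z$, the number copying the phantom is $\mathrm{Bin}(J,R_t)$. The phantom's expected share of the agents at these two positions is therefore

$$R_t\,\frac{Y_t+B_t+J}{Y_t+B_t+J+Z}\le R_t\left(1-\frac ZM\right).$$

The two positions have equal scores. So, given their number, the agents that pass at these positions form a uniformly random subset of the agents there. Hence the test does not increase the expected share.

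Since $Z$ has mean $U_t^2/(MN)$, we obtain for $t\ge1$

$$E[R_{t+1}\mid \text{past},(W_s)]\le R_t\left(1-\frac{W_t^2}{M^2N}\right).$$

Iterate this inequality, and then average over the independent $W_s$, using $EW_s^2\ge p^2M^2$. This gives $ER_t\le(1-p^2/N)^{t-1}$. Finally, $Y_t>0$ implies $R_t\ge1/M$, so Markov's inequality completes the proof. ■

No gap between the target and the noise is required. The next result shows that, without one, the bound has the right order.

**Proposition 2.** *Fix $N$ and $p\le1/3$. Let two positions have constant score $1-p$, and let the others have score $0$. Then $\tau\ge N\ln M/(24p^2)$ for all sufficiently large $M$.*

**Proof.** Call the two positions $1$ and $2$, and start all agents active at $1$. Consider the iterations $t\le N\ln M/(24p^2)$. By (3), with probability tending to one as $M\to\infty$, each of them ends within $M^{-2/5}$ of its conditional mean. We work on this event.

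We have $u(\Phi_t(x))\le p+(1-p)u(x)^2$. Since $p(1-p)\le2/9$, this is less than $1.57p$ whenever $u(x)\le1.6p$. For large $M$ it follows that $u\le1.6p$ throughout.

Put $r=(x_1-x_2)/(x_1+x_2)$. The map $\Phi_t$ multiplies $r$ by
$$\left(1+\frac{2u^2}{N(1-u^2)}\right)^{-1}\ge e^{-8p^2/N}.$$
The denominator of $r$ stays above $0.4$, so induction gives
$$r_t\ge e^{-8p^2t/N}-O(tM^{-2/5})\ge M^{-1/3}-O(tM^{-2/5})>0.$$
Thus position $1$ still leads, with probability tending to one. By symmetry, a search started at position $2$ still has position $2$ in the lead. Hence $d(t)>1/4$ at these times. ■

The phantom has two further uses. First, in an arbitrary environment we may give it the score $1-p$. Then $EY_{t+1}\le2(1-p)EY_t$, so
$$d(t)\le M(2-2p)^t. \tag{5}$$
This settles the range $p>1/2$. In that range, however, no cluster can sustain itself by recruitment [6].

Second, the argument applies to a Wright–Fisher population with $N$ types, arbitrary fixed positive fitnesses, and probability $\nu$ of mutation to a uniformly random type. Choose parents by rejection sampling, and add a phantom type of maximal fitness. An offspring that is not a phantom then has the same type for every initial population. The offspring counts are multinomial, so the phantom's share among phantoms and individuals of a fittest type satisfies $E[R_{t+1}\mid\text{past}]\le(1-\nu/N)R_t$. Hence $d(t)\le M(1-\nu/N)^t$ for every such landscape and every $M$.

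## 5. Convergence in an arbitrary environment

When the best position keeps changing, the phantom can outperform every real position, and the proof of Proposition 1 fails. A different mechanism is available if tests fail often enough.

**Proposition 3.** *There is an absolute constant $C_0$ such that, in every environment with failure level $p\ge1/3$,*
$$\tau\le40N\ln M\qquad\text{whenever } M\ge C_0N^{13}.$$

Together with (4), this gives $\tau=O(\log M)$ for each fixed $N$, uniformly over such environments.

Throughout this section all scores are at most $2/3$, and $C$ denotes absolute constants. We omit the index $t$ from $q_t$ and $\Phi_t$.

Let $K$ be the convex set $\{x\ge0:u(x)\ge1/4\}$. It contains the range of $\Phi$, and $P(x)_i\ge1/(16N)$ on $K$. For $x,y\in K$ define
$$D(x,y)=\operatorname{osc}\big(\ln P(x)-\ln P(y)\big),\qquad \operatorname{osc}v=\max_i v_i-\min_i v_i.$$
This is the Hilbert distance between $P(x)$ and $P(y)$.

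**Lemma 1.** *For $x,y\in K$,*
$$\|\Phi(x)-\Phi(y)\|\le D(x,y),\qquad D(\Phi(x),\Phi(y))\le\left(1-\frac1{9N}\right)D(x,y).$$

**Proof.** Let $v=\ln P(y)-\ln P(x)$, and consider the path $w_i(s)=P(x)_ie^{sv_i}$ for $0\le s\le1$. Its normalisation $\bar w(s)$ joins $P(x)$ to $P(y)$, and
$$\bar w_i'=\bar w_i\Big(v_i-\sum_j\bar w_jv_j\Big).$$
Thus $\|\bar w'\|\le\operatorname{osc}v$, which gives the first inequality.

For a positive vector $w$, put $\ell_j=1-q(j)$ and
$$W=\sum_jw_j,\qquad F=\sum_j\ell_jw_j,\qquad I=\frac{F^2}{W+F},\qquad G_i(w)=q(i)w_i+\frac IN.$$
By (1), $P(\Phi(x))$ is a scalar multiple of $G(P(x))$. Both $I$ and $G$ are homogeneous of degree one. Moreover,

$$\frac{\partial I}{\partial w_j}=\frac{F\,[\ell_j(2W+F)-F]}{(W+F)^2}\ge0, \tag{6}$$

because $F\le W$ and $\ell_j\ge1/3$. This is where the value $1/3$ is needed.

By (6) and Euler's identity, the numbers $\pi_j=(w_j/I)\,\partial I/\partial w_j$ form a probability vector. Likewise $Q_{ij}=(w_j/G_i)\,\partial G_i/\partial w_j$ is a stochastic matrix. Since $G_i\le\sum_kG_k=W^2/(W+F)$ and $F\ge W/3$,
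$$Q_{ij}\ge\frac{I}{NG_i}\pi_j\ge\frac{F^2}{NW^2}\pi_j\ge\frac{\pi_j}{9N}.$$
The rows of $Q$ therefore share a common part of mass $1/(9N)$, and
$$\operatorname{osc}(Qv)\le\left(1-\frac1{9N}\right)\operatorname{osc}v.$$
Along our path, the derivative of $\ln G(w(s))$ is $Qv$. Integration gives the second inequality. ■

We now transfer the contraction to a finite population. Put
$$H(x,y)=D(x,y)+\frac{\|x-y\|}{36N}.$$

**Lemma 2.** *Let $M\ge CN^7$ with $C$ sufficiently large. The successors $x',y'$ of any two states $x,y\in K$ can be coupled so that*
$$E\big[H(x',y');\ x',y'\in K\big]\le\left(1-\frac1{18N}\right)H(x,y)+\frac{CN^4}{M}.$$

**Proof.** Write $\delta=\|x-y\|$ and $D=D(x,y)$. Label the agents so that the two searches disagree on at most $M\delta$ of them, and use the same random variables in both.

An agent can disagree after the iteration only if it, or the agent it polls, disagreed before. The expected number of disagreements is thus at most $2M\delta$.

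Put $\xi=x'-\Phi(x)$ and $\zeta=y'-\Phi(y)$. Different agents contribute independently. Hence the coordinate variances of $\xi$ sum to at most $1/M$, as do those of $\zeta$, while those of $\xi-\zeta$ sum to at most $4\delta/M$. By Cauchy–Schwarz,

$$E\|\xi\|,\ E\|\zeta\|\le\sqrt{N/M},\qquad E\|\xi-\zeta\|\le2\sqrt{N\delta/M}. \tag{7}$$

The first two derivatives of $P_i$ are bounded by absolute constants with respect to the $\ell^1$ norm. On $K$, those of $\ln P_i$ are therefore bounded by $CN$ and $CN^2$ respectively.

Suppose that $x',y'\in K$. Integrate the derivative of $\ln P_i$ along the segment from $y'$ to $x'$, and along the segment from $\Phi(y)$ to $\Phi(x)$. Corresponding points of the two segments are within $\|\xi\|+\|\zeta\|$ of each other, and the direction vectors differ by $\xi-\zeta$. So the two integrals differ by at most
$$CN\|\xi-\zeta\|+CN^2(\|\xi\|+\|\zeta\|)\,\|\Phi(x)-\Phi(y)\|.$$
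Lemma 1 now gives
$$D(x',y')\le\left(1-\frac1{9N}\right)D+CN\|\xi-\zeta\|+CN^2(\|\xi\|+\|\zeta\|)D,$$
$$\|x'-y'\|\le D+\|\xi-\zeta\|.$$

By (7), the expectation in the lemma is at most
$$\left(1-\frac1{9N}+\frac1{36N}+\frac{CN^{5/2}}{\sqrt M}\right)D+CN^{3/2}\sqrt{\frac\delta M}.$$
The assumption on $M$ makes the bracket at most $1-1/(18N)$. The last term is at most $\delta/(72N)+CN^4/M$, by the inequality of arithmetic and geometric means. ■

Lemma 2 brings two searches within a number of agents that is polynomial in $N$ and independent of $M$. One further diffusion phase hides a difference of that size.

**Lemma 3.** *For states $x,y\in K$, the total variation distance between the laws of their successors is at most $4\sqrt{NM}\,\|x-y\|$.*

**Proof.** Pass from $x$ to $y$ through their coordinatewise minimum, changing one agent at a time. This path stays in $K$ and has $M\|x-y\|$ steps. It therefore suffices to prove the bound $4\sqrt{N/M}$ when $x=y+e_i/M$. It is enough to compare the counts after diffusion, since they determine the law of the successor.

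Let $U=Mu(x)\ge M/4$. Put $\alpha_j=x_j+u(x)/N$ and $\alpha'_j=y_j+u(y)/N$, so that $\alpha_j\ge1/(4N)$. After subtracting $My$, the two vectors of counts have laws
$$e_i+\mathrm{Mult}(U,\alpha)\qquad\text{and}\qquad\mathrm{Mult}(U+1,\alpha').$$
We compare both with $\mathrm{Mult}(U+1,\alpha)$.

With respect to this law, the first has density $z\mapsto z_i/((U+1)\alpha_i)$. Their distance is thus at most
$$\tfrac12\big((U+1)\alpha_i\big)^{-1/2}\le2\sqrt{N/M}.$$

For the second, $\sum_j(\alpha_j-\alpha'_j)^2\le M^{-2}$. The relative entropy is therefore at most
$$(U+1)\sum_j\frac{(\alpha_j-\alpha'_j)^2}{\alpha_j}\le\frac{4N}M.$$
Pinsker's inequality bounds this distance by $\sqrt{2N/M}$. The two distances sum to less than $4\sqrt{N/M}$. ■

**Proof of Proposition 3.** After any iteration, the number of inactive agents stochastically dominates $\mathrm{Bin}(M,1/3)$. By Hoeffding's inequality, the state lies outside $K$ with probability at most $e^{-M/72}$.

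Run two searches from arbitrary states for one iteration, and then for $n=\lceil36N\ln M\rceil$ further iterations. Use the coupling of Lemma 2 while both remain in $K$. Let $A$ be the event that both are in $K$ after each of these $n+1$ iterations.

On $K\times K$ we have $H\le2\ln(16N)+1\le M$. By Lemma 2, the final states $x,y$ satisfy
$$E[H(x,y);A]\le Me^{-n/(18N)}+\frac{CN^5}{M}\le\frac{CN^5}{M}.$$
Hence $E[\|x-y\|;A]\le CN^6/M$. Applying Lemma 3 to one more iteration gives
$$d(n+2)\le2(n+1)e^{-M/72}+\frac{CN^{13/2}}{\sqrt M}.$$
This is at most $1/4$ if $M\ge C_0N^{13}$ and $C_0$ is large enough. Finally, $n+2\le40N\ln M$. ■

## 6. Loss of adaptability below one third

When $p<1/3$, the derivative in (6) can be negative. This alone only shows that one proof breaks down. We now show that an environment can accumulate the effect, however close $p$ is to $1/3$.

**Proposition 4.** *Let $0<p<1/3$. There are constants $\kappa$ and $N_0$, depending only on $p$, such that for every $N\ge N_0$ there is a periodic environment with failure level $p$ and the following property.*

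*Let $M\ge N^{\kappa+1}$. Start one search with all agents inactive, and another with all agents active at position $1$. With probability at least $1-\exp(-M/N^\kappa)$, at a fixed set of at least 99% of the iterations in each of the first $\lceil\exp(M/N^\kappa)\rceil$ periods:*

- *the largest cluster of the first search is at position $2$;*
- *the largest cluster of the second search is at position $1$;*
- *both clusters contain more than $M/4$ agents.*

*In particular, $\tau\ge\exp(M/N^\kappa)$.*

Only positions $1$ and $2$ will have non-zero scores. Each period begins with a small cluster at position $1$, while position $2$ is hidden. The cluster grows, and position $2$ is then uncovered and found by exploring agents.

A larger first cluster leaves fewer agents exploring. We will see that doubling it *more than doubles* the eventual ratio of the first cluster to the second. The rest of the period converts this ratio back into the size of a small cluster at position $1$. The difference between the two searches is thereby renewed in every period.

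We first make the amplification precise. Put
$$q=1-p,\qquad \beta=2q,\qquad\theta=\frac{2}{3q}<1,\qquad\sigma^*=2-\frac1q,$$
$$f(a)=qa(2-a),\qquad g(a)=\frac{(1-a)^2}{a(2-a)}=\frac q{f(a)}-1.$$
The map $f$ describes a single cluster when fresh draws are neglected. It is increasing on $[0,1]$, and its iterates converge to $\sigma^*$ uniformly on compact subsets of $(0,1]$. The function $g$ is the ratio, after diffusion, of exploring agents to agents at that cluster.

We use the Poincaré–Koenigs linearisation theorem [14, §8]. For a polynomial $f$ with $f(0)=0$ and $f'(0)=\beta>1$, the limit
$$\varphi(z)=\lim_{k\to\infty}f^{\circ k}(z\beta^{-k})$$
exists and is entire, with $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi(\beta z)=f(\varphi(z))$.

In our case $0<\varphi(z)<1$ for $z>0$, since this holds for small $z$ and $f$ preserves $(0,1)$. Comparing coefficients gives
$$\varphi(z)=z-\frac{z^2}{2(\beta-1)}+O(z^3).$$
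Consequently, as $z\to0$,

$$g(\varphi(z))=\frac q{\varphi(\beta z)}-1=\frac1{2z}-\gamma+O(z),\qquad\gamma=\frac{3q-2}{4q-2}. \tag{8}$$

The condition $p<1/3$ makes $\gamma$ positive.

For $s\in\{1,2\}$ define a sequence $\bar a_t$ by
$$\bar a_t=\varphi(s\beta^t)\quad(t\le0),\qquad \bar a_{t+1}=\tfrac23\bar a_t(2-\bar a_t)\quad(t\ge0),$$
and put
$$\Psi_m(s)=\sum_{t=-m}^{-1}g(\bar a_t)+\sum_{t\ge0}\theta^tg(\bar a_t)>0.$$
The second sum converges because $\bar a_t\to1/2$, and it does not depend on $m$.

**Lemma 4.** *For all sufficiently large $m$, $\Psi_m(1)>2\Psi_m(2)$.*

**Proof.** Apply (8) at $z=s\beta^{-j}$ for $j=1,\dots,m$. The error terms are summable, so as $m\to\infty$,
$$s\Psi_m(s)=\frac12\sum_{j=1}^m\beta^j-\gamma ms+O(1).$$
Thus $\Psi_m(1)-2\Psi_m(2)=\gamma m+O(1)$. ■

Fix such an $m$, write $\Psi=\Psi_m$, and fix $\lambda$ with

$$\frac\lambda{\Psi(1)}<1,\qquad\frac\lambda{\Psi(2)}>2. \tag{9}$$

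From now on, constants may depend on $p$, and limits are taken as $N\to\infty$.

We can now define the environment. Let
$$k=\left\lceil\tfrac12\log_\beta N\right\rceil,\qquad\varepsilon=\beta^{-k},\qquad w'=\frac{2\lambda}{3N},\qquad w''=\frac{\lambda\varepsilon}{\sigma^*N}.$$
Then $\varepsilon$ is of order $N^{-1/2}$. For large $N$ we have $k>m$ and $w''<w'<1$.

Let $n_1$ and $n_2$ be the least integers with $\theta^{n_1}\le w'$ and $w'\theta^{n_2}\le w''$. Put
$$L=99(k+n_1+n_2+1),\qquad n=n_1+L+n_2,$$
and define
$$w_t=\begin{cases}1,&-k\le t\le0,\\ \max(\theta^t,w'),&0\le t\le n_1+L,\\ \max(w'\theta^{\,t-n_1-L},w''),&n_1+L\le t\le n+1.\end{cases}$$

We index the states within one period by $t=-k,\dots,n+1$. In the iteration from $t$ to $t+1$:

- position $1$ has score $qw_{t+1}/w_t$, which lies in $[2/3,q]$;
- position $2$ has score $q$ if $-m\le t<n$, and score $0$ otherwise;
- every other position has score $0$.

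The period is $T=k+n+1=O(\log N)$. We call the times $n_1\le t\le n_1+L$ the *plateau*. They make up at least 99% of the period.

Write $(a_t,b_t)$ for the active fractions at positions $1$ and $2$ along a trajectory of the maps $\Phi_t$. Put $\sigma_t=a_t+b_t$ and $u_t=1-\sigma_t$.

**Lemma 5.** *For all sufficiently large $N$, the trajectories starting from $(a_{-k},b_{-k})=(s\varepsilon,0)$ have the following properties.*

*(i) If $s=1$, then $b_t\ge0.28$ and $b_t-a_t\ge0.07$ on the plateau, and $a_{n+1}\le\varepsilon-1/N$.*

*(ii) If $s=2$, then $a_t\ge0.28$ and $a_t-b_t\ge0.07$ on the plateau, and $a_{n+1}\ge2\varepsilon+1/N$.*

**Proof.** *The initial growth.* For $t<-m$ we have $b_t=0$ and $a_{t+1}=f(a_t)+qu_t^2/N$. Since $f$ is increasing and $f(\varepsilon)\ge\varepsilon$, we have $a_t\ge\varepsilon$ throughout this stage. Hence
$$a_{t+1}=f(a_t)\big(1+O(N^{-1/2})\big).$$
Also $0\le af'(a)/f(a)\le1$, so $f$ does not enlarge errors in $\ln a$. There are $O(\log N)$ steps, and therefore
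$$a_{-m}=f^{\circ(k-m)}(s\beta^{-k})(1+o(1))\to\bar a_{-m}.$$
As $b_{-m}=0$, continuity gives

$$a_t\to\bar a_t,\qquad b_t\to0\qquad\text{for each fixed }t\ge-m. \tag{10}$$

*The ratio of the clusters.* Define
$$h_t=\frac{u_t^2}{(1+u_t)a_t},\qquad\rho_t=\frac{Nw_tb_t}{a_t}.$$
For $-m\le t<n$, equation (1) reads
$$a_{t+1}=q\frac{w_{t+1}}{w_t}(1+u_t)a_t\left(1+\frac{h_t}N\right),\qquad b_{t+1}=q(1+u_t)\left(b_t+\frac{a_th_t}N\right).$$
Dividing, we obtain the exact recursion

$$\rho_{t+1}=\frac{\rho_t+w_th_t}{1+h_t/N},\qquad\rho_{-m}=0. \tag{11}$$

Both scores are at least $2/3$ in this range, so

$$\sigma_{t+1}\ge\tfrac23\sigma_t(2-\sigma_t). \tag{12}$$

In particular, $\sigma_t\ge\min(\sigma_{-m},1/2)$ is bounded away from zero for $-m\le t\le n$. For these $t$,

$$h_t\le\frac1{a_t}=\frac{1+b_t/a_t}{\sigma_t}\le C\left(1+\frac{\rho_t}{Nw_t}\right). \tag{13}$$

For $t\ge0$ we have $w_t\le\theta^t+w'$. Hence, for every $j\ge0$,

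$$\sum_{t=j}^{n}w_t\le\frac{\theta^j}{1-\theta}+O\!\left(\frac{\log N}N\right). \tag{14}$$

Equations (11) and (13) give $\rho_{t+1}\le(1+C/N)\rho_t+Cw_t$. By (14), $\rho_t$ is therefore bounded uniformly in $N$ and $t\le n$. Substituting this bound into (13), and using $w_t\ge w''$, we find
$$h_t/N=O(N^{-1/2}),\qquad w_th_t\le C(w_t+1/N).$$

The first estimate shows that the product of all the denominators in (11) tends to $1$. The second, with (14), bounds the sum of $w_th_t$ over $j\le t\le n$ by $C\theta^j+o(1)$. For fixed $t$, (10) gives $h_t\to g(\bar a_t)$.

Since $n_1\to\infty$, it follows that $\rho_t\to\Psi(s)$ uniformly for $n_1\le t\le n$. Equivalently,

$$\frac{a_t}{b_t}=\frac{Nw_t}{\Psi(s)}(1+o(1))\qquad(n_1\le t\le n). \tag{15}$$

*The plateau.* Here $Nw_t=2\lambda/3$. By (9) and (15), for large $N$ the ratio $a_t/b_t$ is below $2/3$ if $s=1$, and above $4/3$ if $s=2$. By (12), $\sigma_t\ge1/2-o(1)$. In either case the larger fraction is at least $4\sigma_t/7$, and it exceeds the smaller by at least $\sigma_t/7$. This proves the assertions about the plateau.

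*The end of the period.* For fixed $j$ we have $w_{n-j}\le\theta^{-j}w''$, so (15) gives $a_{n-j}\to0$. During the last $j$ steps before time $n$, therefore, $\sigma_{t+1}=f(\sigma_t)+o(1)$.

The values $\sigma_{n-j}$ are bounded away from zero uniformly in $j$, and $j$ is arbitrary. Hence $\sigma_n\to\sigma^*$, and so $b_n\to\sigma^*$. Now (15) yields
$$a_n=\frac{\lambda\varepsilon}{\Psi(s)}(1+o(1)).$$
The last iteration multiplies $a_n$ by $q(2-\sigma_n)(1+h_n/N)$, which tends to $1$. The remaining assertions follow from (9), because $1/N=o(\varepsilon)$. ■

**Proof of Proposition 4.** Write $(a,b)\preceq(\tilde a,\tilde b)$ if $a\le\tilde a$ and $b\ge\tilde b$. On the triangle $a,b\ge0$, $a+b\le1$, we have
$$\frac{\partial P_1}{\partial a}=b+2u\left(1-\frac1N\right)\ge0,\qquad\frac{\partial P_1}{\partial b}=-a-\frac{2u}N\le0,$$
and symmetrically for $P_2$. Every $\Phi_t$ therefore preserves the order $\preceq$.

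It follows that conclusion (i) of Lemma 5 holds from every starting point $(a,0)$ with $a\le\varepsilon$. Likewise, conclusion (ii) holds from every $(a,0)$ with $a\ge2\varepsilon$.

Put $\eta=4^{-T}/N$. Call an iteration of the finite search *regular* if it ends within $\eta$ of its conditional mean. By (2), during a period of regular iterations the search stays within $4^T\eta=1/N$ of the deterministic trajectory with the same starting point. At the end of the period it has $b=0$ exactly, since position $2$ has just had score zero.

Our first search starts with $a=0$ and our second with $a=1$. As long as all iterations are regular, the first begins every period with $a\le\varepsilon$, and the second with $a\ge2\varepsilon$. On every plateau their largest clusters are then as stated.

It remains to bound the probability of an irregular iteration. Only two coordinates can be non-zero, so by (3) a given iteration is irregular with probability at most $4\exp(-M\eta^2/2)$.

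Since $T=O(\log N)$, we can choose $\kappa=\kappa(p)$ so that $\eta^2/2\ge3N^{-\kappa}$ for all large $N$. Put $\Lambda=\exp(M/N^\kappa)$. Then $\Lambda\ge e^N\ge16T$ for large $N$. The probability that either search has an irregular iteration during the first $\lceil\Lambda\rceil$ periods is at most
$$8T\lceil\Lambda\rceil\Lambda^{-3}\le\Lambda^{-1}.$$

On the plateau of the last of these periods, at least $\Lambda$ iterations have elapsed. The position of the largest cluster still separates the two laws by at least $1-2/\Lambda>1/4$ in total variation. Hence $\tau\ge\Lambda$. ■

During the iterations within the plateau, the two positions have equal scores. Proposition 4 thus concerns the dependence of the answer on the remote past. It does not say that SDS overlooks a position which stays clearly best for a long time.

## Conclusion

We have examined the two expectations of [3]: that SDS converges in time linear in the size of the search space, and that its weak convergence carries over to changing problems.

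Measured by convergence in distribution, the first holds for every population size, with a factor logarithmic in the number of agents, provided that one position remains best and tests fail with probability bounded below.

The second has an exact range of validity. For a fixed, sufficiently large search space, the worst forgetting time over all environments is $O(\log M)$ when $p\ge1/3$, and exponential in $M$ when $p<1/3$. In the latter case, adding agents makes the memory of the initial state more durable.

This gives a simple way to guarantee rapid forgetting. If each agent disregards a successful test with probability $1/3$, all effective scores are at most $2/3$, and Proposition 3 applies to a sufficiently large population in every environment. The price is that a self-sustaining cluster on a noiseless background then needs an original score above $3/4$ instead of $1/2$.

We have not tried to optimise the exponent $13$. For $1/3\le p\le1/2$, it remains open whether a forgetting time polynomial in $N$ and $\log M$ holds in every environment for every population size.
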